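# A Short Proof of the Error Bound for Risk Estimation via Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main result of Broadie, Du and Moallemi, a finite-sample bound on the mean squared error (MSE) of regression-based nested simulation. Their proof relies on a general complexity theorem for stochastic programs. Ours averages a quadratic polynomial over a ball and applies the inequalities of Jensen and Markov. It recovers their bound with explicit constants, drops one of their assumptions, and improves the rate from $n^{-1+\delta}$ to $n^{-1}$, where $n$ is the number of scenarios. We also resolve an ambiguity in their sub-Gaussian assumption. If its constant may depend on the radius, the MSE can be infinite, and we determine exactly when the rate survives.

## 1. Introduction

Measuring the risk of a derivatives portfolio requires its value in many future scenarios, and each valuation may itself require a simulation. Broadie, Du and Moallemi (2011), henceforth BDM, reduce this cost by regressing noisy valuations from $n$ scenarios on $d$ basis functions. Their main result, Corollary 2, concerns Lipschitz risk functions. It bounds the MSE by a model error term plus an explicit term of order $n^{-1+\delta}$.

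BDM reach this bound through six lemmas and a three-part integral estimate. The central probabilistic step is imported from Corollary 5.20 of Shapiro et al. (2009), which treats general stochastic programs. For least squares, however, the sampling error of the objective is a quadratic polynomial, and its value at any point is an exact average of its increments. This observation replaces the general theory. Our contributions are as follows:

1. *We give a short, self-contained proof of the bound.*

   The whole argument is in Section A.1. It uses no nets, chaining, relative entropy or matrix concentration, and it never inverts the sample Gram matrix.

2. *The same proof gives a stronger statement.*

   The universal constants become $C'=64$ and $C''=1$, and the exponential moment assumption A4 of BDM is not needed. The sampling term is at most $64\lambda^2(1+d\ln 2)/n$, where $\lambda$ is their sub-Gaussian constant.

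3. *We determine the scope of the result.*

   The bound of BDM and its proof use one $\lambda$ on balls of all radii, and we prove it under that hypothesis. The wording of their assumption also allows $\lambda$ to depend on the radius. We show that the first reading forces $d=1$, a fact our proof does not use, and that under the second the bound is false. Under the second reading we prove, for every $d$, that the coefficients have MSE $O(n^{-1})$ exactly when their MSE is finite for one sample size.

### 1.1. Literature Review

Numbered references to BDM, and our remarks on their assumptions, concern the manuscript of December 10, 2011. A journal version appeared in 2015.

Finite-sample bounds for sample average approximation usually rest on covering numbers (Shapiro et al., 2009). Liu and Tong (2024) avoid these under different conditions on convexity and subgradient moments. For least squares, the usual route bounds the Gram matrix and the noise vector separately and then combines the estimates (Hsu et al., 2014; Oliveira, 2016). With light tails, each part can be handled by constructing a net, taking a union bound and passing from the net to the sphere (see Rigollet and Hütter, 2023, for this technique).

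The idea of replacing a net by an average comes from the PAC-Bayesian method, applied to regression by Audibert and Catoni (2010, 2011). The closest argument we know is that of Oliveira (2016), who smooths the empirical quadratic form with a Gaussian measure. Working under much weaker moment conditions, he needs the entropy variational principle, a truncation, Bennett's inequality for the trace term created by smoothing, and a separate lemma for the noise. Our Lemma 1 is an elementary variant of this idea. Averaging *increments* cancels the trace term and treats the linear and quadratic parts together. Averaging over a ball reduces the change of measure to a ratio of volumes.

Our use of convexity to localize the minimizer is standard (Hjort and Pollard, 1993), and BDM use it in their Lemma 5. The passage from a tail bound to the MSE of the risk estimator also follows BDM.

Mourtada (2022) explains why bounds in expectation require control of nearly singular designs, and obtains such bounds under a small-ball condition. Our counterexample is an instance of that obstruction. Our Theorem 2 uses the subsample representation of least squares due to Jacobi (1841); see also Wu (1986) and Dereziński and Warmuth (2018). Dereziński et al. (2019), in a study of volume-sampled designs, similarly exploit independence between a subsample and a failure event.

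## 2. Problem Formulation

We keep the notation and assumption labels of BDM. A random scenario $\omega$ determines a portfolio loss $L(\omega)$, and the quantity to be estimated is

$$\alpha\triangleq \mathbb E[f(L(\omega))].$$

The loss is observed through an estimate $\hat L(\omega,\zeta)$ built from $m$ inner samples, whose randomness $\zeta$ is independent of $\omega$. The number $m$ is fixed throughout.

**Assumption A1.** *$\mathbb E[L^2]<\infty$, $\mathbb E[\hat L\mid\omega]=L(\omega)$, and $\operatorname{Var}(\hat L\mid\omega)=v(\omega)/m$ with $\mathbb E[v]<\infty$.*

**Assumption F2.** *The function $f$ has Lipschitz constant $U_{\rm Lip}$.*

## 3. The Regression Algorithm

Let $\Phi(\omega)=(\phi_1(\omega),\dots,\phi_d(\omega))$ be a row vector of basis functions, and let $\|\cdot\|$ be the Euclidean norm.

**Assumption A2.** *$\mathbb E[\Phi^\top\Phi]=I_d$, and $d$ independent copies of $\Phi(\omega)$ are almost surely linearly independent.*

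Put $G(r,\omega,\zeta)\triangleq(\hat L(\omega,\zeta)-\Phi(\omega)r)^2$ and $g(r)\triangleq\mathbb E[G(r,\omega,\zeta)]$. Given i.i.d. samples $(\omega^{(i)},\zeta^{(i)})$, $i=1,\dots,n$, the algorithm computes

$$\hat r\in\operatorname*{argmin}_{r\in\mathbb R^d}\sum_{i=1}^n G(r,\omega^{(i)},\zeta^{(i)}),\qquad \hat\alpha\triangleq\mathbb E\big[f(\Phi(\omega)\hat r)\mid\text{samples}\big].$$

Here $\omega$ is independent of the samples. If the minimizer is not unique, any measurable choice will do.

The population coefficients are $r^*\triangleq\mathbb E[\Phi^\top L]$. Define the model error $M\triangleq L-\Phi r^*$, the noise $\varepsilon\triangleq\hat L-L$, the residual $\xi\triangleq M+\varepsilon$, and the coefficient error $\hat u\triangleq\hat r-r^*$. Assumptions A1 and A2 give $\mathbb E[\Phi^\top M]=\mathbb E[\Phi^\top\xi]=0$. Hence

$$G(r^*+u,\omega,\zeta)-G(r^*,\omega,\zeta)=(\Phi u)^2-2\xi\,\Phi u,\qquad g(r^*+u)-g(r^*)=\|u\|^2. \tag{1}$$

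## 4. Analysis

Let $\mathcal R_\rho\triangleq\{r:\|r-r^*\|^2\le\rho\}$ and

$$Y_{r',r''}\triangleq\big(G(r',\omega,\zeta)-g(r')\big)-\big(G(r'',\omega,\zeta)-g(r'')\big).$$

Call $\lambda>0$ *admissible at $\rho$* if

$$\mathbb E\big[e^{tY_{r',r''}}\big]\le e^{\rho\lambda^2t^2}\qquad\text{for all } r',r''\in\mathcal R_\rho,\ t\in\mathbb R. \tag{2}$$

**Assumption A5.** *Every $\rho>0$ has an admissible $\lambda$.*

We say that A5 holds *uniformly* if one $\lambda$ is admissible at every $\rho$. BDM use it in this form: their bound contains a single $\lambda$, which their proof holds fixed while integrating over all $\rho$. They also assume, in A4, that $\|\Phi\|^2$, $M^2$ and $\varepsilon^2$ have finite exponential moments near zero. We do not use A4.

Section 4.1 gives the main result, and Section 4.2 lets $\lambda$ vary with $\rho$. The proofs are in Appendix A.

### 4.1. Fixed Constant Case

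Define the empirical excess loss and its deviation below its mean by

$$Q(u)\triangleq\sum_{i=1}^n\Big(G(r^*+u,\omega^{(i)},\zeta^{(i)})-G(r^*,\omega^{(i)},\zeta^{(i)})\Big),\qquad Z(u)\triangleq n\|u\|^2-Q(u).$$

By (1), both are polynomials of degree at most two that vanish at $0$, and $Q$ is convex. The key estimate is the following maximal inequality.

**Lemma 1.** *Assume A1 and A2, and let $\lambda$ be admissible at $\rho$. For all $n\ge1$ and $a>0$,*

$$\mathbb P\Big(\max_{\|w\|^2\le\rho/4}Z(w)\ge a\Big)\le 2^d\exp\Big(-\frac{a^2}{4n\rho\lambda^2}\Big).$$

Convexity turns this into a tail bound for the coefficients.

**Lemma 2.** *Under the same hypotheses, for all $n\ge 1$,*

$$\mathbb P(\hat r\notin\mathcal R_\rho)\le 2^d\exp\Big(-\frac{n\rho}{64\lambda^2}\Big).$$

This implies Lemma 2 of BDM with $C'=64$ and $C''=1$, since their prefactor is then at least $(8d)^d$. Integration gives the next result.

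**Theorem 1.** *Assume A1 and A2. Let $R\in(0,\infty]$, and let $\lambda$ be admissible at every $\rho<R$. For all $n\ge1$ and $x\ge0$,*

$$\mathbb E\big[\min\{\|\hat r-r^*\|^2,R\}\big]\le x+2^d\,\frac{64\lambda^2}{n}\exp\Big(-\frac{nx}{64\lambda^2}\Big). \tag{3}$$

To state the bound of BDM, put $\Lambda_2\triangleq(2\sqrt2+1)d+2\mathbb E[M^2]+2\mathbb E[\varepsilon^2]$ and

$$\begin{aligned}T_n(\delta)\triangleq{}& n^{-1+\delta}+2^{3d/2}C'(C'')^d\Lambda_2^d\,\lambda^2\,n^{\frac{(1-\delta)d}{2}-1}\exp\Big(-\frac{n^\delta}{C'\lambda^2}\Big)\\&+\frac{2^dC'(C'')^d\Lambda_2^d\,\lambda^2}{n}\exp\Big(-\frac{n}{C'\lambda^2}\Big).\end{aligned}$$

**Corollary 1 (Theorem 3 and Corollary 2 of BDM).** *Assume F2, A1 and A2, and suppose that A5 holds uniformly. Take $C'=64$ and $C''=1$. For all $n\ge1$ and $\delta>0$,*

$$\mathbb E\big[\|\hat r-r^*\|^2\big]\le T_n(\delta),\qquad \mathbb E\big[(\hat\alpha-\alpha)^2\big]\le U_{\rm Lip}^2\big(\mathbb E[M^2]+T_n(\delta)\big).$$

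*Both inequalities also hold with $T_n(\delta)$ replaced by $64\lambda^2(1+d\ln2)/n$.*

With one inner sample per scenario and a budget of $k=n$ inner samples, the bound therefore approaches the model error level at rate $k^{-1}$, with no loss in the exponent.

### 4.2. Radius-Dependent Case

An admissible constant always works on smaller balls, but rarely on all larger ones.

**Proposition 1.** *Assume A1 and A2.*

*(a) If $\lambda$ is admissible at $R$, it is admissible at every $\rho<R$.*

*(b) If A5 holds uniformly, then $d=1$ and $\phi_1^2=1$ almost surely.*

By (a), Theorem 1 applies under A5 as worded, for every $d$ and every finite $R$. By (b), the uniform hypothesis makes $\hat r$ a sample mean. One could then compute its variance directly, but unlike Lemma 2 and Theorem 1, that computation would say nothing about other bases.

Without uniformity, the truncation at $R$ cannot always be removed, as Section 5.1 shows. The next theorem identifies the only obstruction. Write $\mathcal E_n\triangleq\mathbb E[\|\hat r-r^*\|^2]$ for the error with $n$ scenarios.

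**Theorem 2.** *Assume A1, A2 and A5. The following are equivalent:*

*(i) $\mathcal E_{n_0}<\infty$ for some $n_0\ge d$.*

*(ii) $\mathcal E_n=O(n^{-1})$ as $n\to\infty$.*

*(iii) For every $f$ satisfying F2 and every $\delta>0$, as $n\to\infty$,*

$$\mathbb E[(\hat\alpha-\alpha)^2]\le U_{\rm Lip}^2\mathbb E[M^2]+O(n^{-1+\delta}).$$

*In that case (iii) also holds with $\delta=0$. Moreover, if $\lambda$ is admissible at $\rho=1$ and $n\ge2n_0$, then*

$$\mathcal E_n\le\frac{2d\lambda^2}{n}+2^d\binom{n}{n_0}\mathcal E_{n_0}\exp\Big(-\frac{n}{512\lambda^2}\Big). \tag{4}$$

## 5. Examples

In both examples $\omega$ is uniform on $(0,1)$, and $\Phi$ and $\hat L$ are bounded. Then A4 holds, and $Y_{r',r''}$ is uniformly bounded on each $\mathcal R_\rho$. Assumption A5 follows from Hoeffding's lemma: a centered variable with $|Y|\le K$ satisfies $\mathbb E[e^{tY}]\le e^{K^2t^2/2}$.

### 5.1. Single Basis Function Example

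Let $d=m=1$ and $L=0$, and let $\hat L=\zeta$ be a fair random sign. Take $\phi_1(\omega)=ce^{-1/\omega}$, with $c>0$ chosen so that $\mathbb E[\phi_1^2]=1$. Then A1 and A2 hold, $r^*=0$, and $M=0$.

Given the scenarios, $\hat r$ is symmetric with second moment $1/\sum_i\phi_1(\omega^{(i)})^2$. Restricting to the event that all scenarios lie in $(0,s)$ gives

$$\mathbb E[\hat r^2]\ge\frac{s^ne^{2/s}}{nc^2}\longrightarrow\infty\qquad(s\downarrow0).$$

For the expected excess loss $f(L)=L^+$, we have $\alpha=0$ and $\hat\alpha=\hat r^+\,\mathbb E[\phi_1]$. The MSE is thus infinite for every $n$, so Corollary 2 of BDM fails if $\lambda$ may depend on $\rho$.

### 5.2. Polynomial Basis Example

Let $d\ge2$, let $\Phi$ be an orthonormal basis of the polynomials of degree less than $d$, and let $\hat L$ be any bounded estimate satisfying A1. The Gram matrix of $d$ scenarios has bounded entries. By Vandermonde's formula, its determinant is a positive constant times $\prod_{i<j}(\omega^{(i)}-\omega^{(j)})^2$. Thus A2 holds, and the least eigenvalue is at least a constant times $\min_{i<j}|\omega^{(i)}-\omega^{(j)}|^{d(d-1)}$. It is therefore below $s$ with probability $O(s^{1/(d(d-1))})$.

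The Gram matrix of $n_0=d^3$ scenarios is a sum of $d^2$ independent matrices of this kind. Its least eigenvalue $\sigma$ satisfies $\mathbb P(\sigma<s)=O(s^{d/(d-1)})$, so $\mathbb E[1/\sigma]<\infty$. Least squares is an orthogonal projection, which gives $\sigma\|\hat u\|^2\le\sum_i(\xi^{(i)})^2$, and this sum is bounded. Hence (i) holds, and Theorem 2 yields the rate $n^{-1}$.

## 6. Conclusion

The error bound of BDM follows from an averaging identity for quadratic polynomials, convexity and one integration. The argument gives explicit constants and the rate $n^{-1}$ under fewer assumptions. When the sub-Gaussian constant depends on the radius, the same maximal inequality shows that the coefficients attain this rate unless their MSE is infinite for every $n\ge d$.

## References

- J.-Y. Audibert and O. Catoni. Linear regression through PAC-Bayesian truncation. arXiv:1010.0072, 2010.
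- J.-Y. Audibert and O. Catoni. Robust linear least squares regression. *Annals of Statistics*, 39(5), 2011.
- M. Broadie, Y. Du, and C. C. Moallemi. Risk estimation via regression. Manuscript and online supplement, December 10, 2011. Journal version: *Operations Research*, 2015, doi:10.1287/opre.2015.1419.
- M. Dereziński, K. L. Clarkson, M. W. Mahoney, and M. K. Warmuth. Minimax experimental design: Bridging the gap between statistical and worst-case approaches to least squares regression. arXiv:1902.00995, 2019.
- M. Dereziński and M. K. Warmuth. Reverse iterative volume sampling for linear regression. arXiv:1806.01969, 2018.
- N. L. Hjort and D. Pollard. Asymptotics for minimisers of convex processes. Technical report, 1993.
- D. Hsu, S. M. Kakade, and T. Zhang. Random design analysis of ridge regression. *Foundations of Computational Mathematics*, 14(3), 2014.
- C. G. J. Jacobi. De formatione et proprietatibus determinantium. *Journal für die reine und angewandte Mathematik*, 22, 1841.
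- H. Liu and J. Tong. Metric entropy-free sample complexity bounds for sample average approximation in convex stochastic programming. arXiv:2401.00664, 2024.
- J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Annals of Statistics*, 50(4), 2022. arXiv:1912.10754.
- R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields*, 166, 2016. Our comparison is with the version arXiv:1312.2903.
- P. Rigollet and J.-C. Hütter. High-dimensional statistics. arXiv:2310.19244, 2023.
- A. Shapiro, D. Dentcheva, and A. Ruszczyński. *Lectures on Stochastic Programming: Modeling and Theory*. SIAM, 2009.
- C. F. J. Wu. Jackknife, bootstrap and other resampling methods in regression analysis. *Annals of Statistics*, 14(4), 1986.

## A. Proofs

### A.1. Fixed Constant Case

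**Proof of Lemma 1.** Let $B$ be the closed ball of radius $\sqrt\rho/2$ about $0$, with volume $|B|$. Since $Z$ is quadratic and $Z(0)=0$, the function $x\mapsto Z(w+x)-Z(x)-Z(w)$ is linear, so it integrates to zero over $B$. Therefore

$$Z(w)=\frac1{|B|^2}\int_B\int_B\big(Z(w+x)-Z(y)\big)\,dx\,dy.$$

For $w\in B$ and $t>0$, Jensen's inequality and the inclusion $w+B\subset2B$ give

$$e^{tZ(w)}\le\frac1{|B|^2}\int_{y\in B}\int_{x\in 2B}e^{t(Z(x)-Z(y))}\,dx\,dy\triangleq W,$$

and $W$ does not depend on $w$. By (1), $Z(x)-Z(y)$ is a sum of $n$ independent copies of $Y_{r^*+y,\,r^*+x}$. So (2) and $|2B|=2^d|B|$ give $\mathbb E[W]\le2^de^{n\rho\lambda^2t^2}$. By Markov's inequality,

$$\mathbb P\big(\max_B Z\ge a\big)\le\mathbb P(W\ge e^{ta})\le2^de^{n\rho\lambda^2t^2-ta}.$$

Take $t=a/(2n\rho\lambda^2)$. ∎

**Proof of Lemma 2.** The function $Q$ is convex and $Q(\hat u)\le Q(0)=0$, so $Q\le0$ on the segment from $0$ to $\hat u$. If $\hat r\notin\mathcal R_\rho$, this segment contains a point $w$ with $\|w\|^2=\rho/4$, and there $Z(w)\ge n\rho/4$. Apply Lemma 1 with $a=n\rho/4$. ∎

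**Proof of Theorem 1.** Bound the tail probability by $1$ for $\rho\le x$, and by Lemma 2 for $\rho>x$:

$$\mathbb E\big[\min\{\|\hat u\|^2,R\}\big]=\int_0^R\mathbb P(\|\hat u\|^2>\rho)\,d\rho\le x+\int_x^\infty2^de^{-n\rho/(64\lambda^2)}\,d\rho.$$

Evaluating the last integral gives (3). ∎

**Proof of Corollary 1.** Apply (3) with $R=\infty$, and note that $\Lambda_2\ge1$.

- If $\delta\le1$, take $x=n^{-1+\delta}$. The two terms of (3) are at most the first and second terms of $T_n(\delta)$.
- If $\delta>1$, take $x=1$. They are at most the first and third terms of $T_n(\delta)$.
- Taking $x=64\lambda^2d\ln2/n$ gives the bound $64\lambda^2(1+d\ln2)/n$.

Finally, Jensen's inequality, F2, A2 and $\mathbb E[\Phi^\top M]=0$ give

$$(\hat\alpha-\alpha)^2\le U_{\rm Lip}^2\,\mathbb E\big[(\Phi(\omega)\hat u-M(\omega))^2\mid\text{samples}\big]=U_{\rm Lip}^2\big(\|\hat u\|^2+\mathbb E[M^2]\big). \tag{5}$$

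Take expectations. ∎

This completes the proof of the main result.

### A.2. Radius-Dependent Case

Averaging (2) over $\pm t$, using $\cosh z\ge1+z^2/2$, and letting $t\to0$ shows that, when $\lambda$ is admissible at $\rho$,

$$\mathbb E[Y_{r',r''}^2]\le2\rho\lambda^2\qquad\text{for } r',r''\in\mathcal R_\rho. \tag{6}$$

**Proof of Proposition 1.** Put $z(u)\triangleq Y_{r^*+u,\,r^*}=(\Phi u)^2-\|u\|^2-2\xi\Phi u$.

(a) Let $s=\sqrt{\rho/R}$. Comparing linear and quadratic parts gives

$$z(su)=s\Big(\tfrac{1+s}2\,z(u)-\tfrac{1-s}2\,z(-u)\Big).$$

Thus $z(sx)-z(sy)$ is $s$ times a convex combination of $z(x)-z(y)$ and $z(-y)-z(-x)$. For $\|x\|^2,\|y\|^2\le R$, convexity of the exponential and (2) bound its moment generating function by $e^{R\lambda^2s^2t^2}=e^{\rho\lambda^2t^2}$.

(b) Fix a unit vector $w$. By (6), $z(\sqrt\rho\,w)/\rho\to0$ in mean square as $\rho\to\infty$. Pointwise it converges to $(\Phi w)^2-1$, which must therefore vanish almost surely. Letting $w$ range over a countable dense subset of the sphere gives $\Phi^\top\Phi=I_d$ almost surely. The left side has rank at most one, so $d=1$ and $\phi_1^2=1$. ∎

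**Proof of Theorem 2.** By (5), statement (ii) implies (iii), even with $\delta=0$.

Suppose that (iii) holds, and take $f(L)=|L|$. The map $r\mapsto\mathbb E|\Phi r|$ is a norm on $\mathbb R^d$, so $\|\hat r\|$ is at most a constant times $\hat\alpha$. Hence $\mathcal E_n<\infty$ for large $n$, which is (i).

It remains to derive (4) from (i), since (4) implies (ii). For $S\subset\{1,\dots,n\}$, let $X_S$ be the matrix with rows $\Phi(\omega^{(i)})$, $i\in S$, and let $\xi_S$ be the corresponding vector of residuals. Put $A_S=X_S^\top X_S$ and $b_S=X_S^\top\xi_S$. For $|S|\ge d$, the vector $u_S=A_S^{-1}b_S$ is almost surely well defined, and $\mathbb E\|u_S\|^2=\mathcal E_{|S|}$. We omit the subscript for the full sample, so that $\hat u=A^{-1}b$. Let $F$ be the event that $A$ has an eigenvalue below $n/4$.

*The contribution outside $F$.* For the $j$th coordinate vector $e_j$, we have $Y_{r^*+e_j,\,r^*-e_j}=-4\xi\phi_j$. So (6) gives $\mathbb E[\xi^2\phi_j^2]\le\lambda^2/8$. Since $b$ is a sum of independent centered vectors,

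$$\mathbb E\big[\|\hat u\|^2\,\mathbb I_{F^c}\big]\le\frac{16}{n^2}\,\mathbb E\|b\|^2\le\frac{2d\lambda^2}{n}. \tag{7}$$

*Jacobi's representation.* Let $X_S^{(j)}$ be $X_S$ with column $j$ replaced by $\xi_S$. Cramer's rule and the Cauchy–Binet formula give

$$\det(A_S)\,(u_S)_j=\det\big(X_S^\top X_S^{(j)}\big)=\sum_{J\subset S,\,|J|=d}\det X_J\,\det X_J^{(j)},$$

and likewise $\det A_S=\sum_{J\subset S,\,|J|=d}(\det X_J)^2$. Every set $J$ of size $d$ lies in the same number of sets $S$ of size $n_0$. Summing over these $S$ and comparing with the full sample gives

$$\hat u=\frac{\sum_{|S|=n_0}\det(A_S)\,u_S}{\sum_{|S|=n_0}\det A_S},\qquad\text{hence}\qquad\|\hat u\|^2\le\sum_{|S|=n_0}\|u_S\|^2. \tag{8}$$

*The contribution on $F$.* Fix $S$ of size $n_0$. Let $Z'$ be the polynomial $Z$ formed from the $n'=n-n_0\ge n/2$ samples outside $S$. On $F$ there is a vector $w$ with $\|w\|=1/2$ and

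$$w^\top A_{S^c}w\le w^\top Aw<n/16\le n'/8.$$

For this $w$,

$$\tfrac12\big(Z'(w)+Z'(-w)\big)=n'/4-w^\top A_{S^c}w>n'/8.$$

So $F$ is contained in the event $\{\max_{\|w\|\le1/2}Z'(w)\ge n'/8\}$, which is independent of $u_S$. By Lemma 1 with $\rho=1$, this event has probability at most $2^de^{-n'/(256\lambda^2)}\le2^de^{-n/(512\lambda^2)}$. With (8), this gives

$$\mathbb E\big[\|\hat u\|^2\,\mathbb I_F\big]\le2^d\binom n{n_0}\mathcal E_{n_0}\,e^{-n/(512\lambda^2)}.$$

Adding (7) proves (4). ∎
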